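\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round,comma]{natbib}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Ldim}{Ldim}
\DeclareMathOperator{\VC}{VC}
\DeclareMathOperator{\op}{op}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\conv}{conv}

\title{Optimal Stability Rates for Regularization\\
and a Square-Root Threshold for Online Learnability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
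\maketitle

\begin{abstract}
Ross and Bagnell showed that a regularized empirical risk minimizer (RERM) has no regret if it is leave-one-out stable on every dataset. Their examples suggest that stability on average over i.i.d.\ datasets is too weak to imply online learnability. We show that in binary classification this depends only on the rate. A class is online learnable if and only if some (potentially randomized) RERM is on-average stable at rate $o(1/\sqrt m)$, where $m$ is the sample size. This follows from a lower bound on the stability rate of every RERM, together with a matching construction. For every class, sample size and amount of regularization, the two bounds determine the best possible rate up to universal constant factors and an additive $O(1/m)$. Asymptotically, regularization can improve the rate $\sqrt{\VC/m}$ of empirical risk minimization to $\sqrt{\op/m}$ and no further. Here $\op$ is the op-dimension of model theory, which vanishes exactly for online learnable classes. The asymptotic lower bound also holds for consistent learners with unbounded regularizers. The construction uses a bound without logarithmic factors on Rademacher averages with few rounds of adaptivity, which contains the optimal VC and Littlestone bounds as its two extreme cases.
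\end{abstract}

\section{Introduction}

We consider binary classification with a hypothesis class $\cH\subseteq\{-1,1\}^{\cX}$. A data point is a pair $z=(x,y)\in\cX\times\{-1,1\}$, and the loss is $f(h,z)=I(h(x)\ne y)$. The loss of a distribution over $\cH$ is its expected loss. The problem is \emph{online learnable} if some algorithm, which picks a distribution $P_i$ over $\cH$ after seeing $z_1,\dots,z_{i-1}$, guarantees
\[
\sum_{i=1}^m f(P_i,z_i)-\min_{h\in\cH}\sum_{i=1}^m f(h,z_i)\le o(m)
\]
uniformly over all sequences. Throughout, $|\cH|\ge2$ and $\cX$ is countable. Countability only serves to avoid questions of measurability, and our lower bounds use finitely supported distributions.

\citet{RB11} studied which stability properties of a batch algorithm make a problem online learnable. They proved that a regularized empirical risk minimizer (RERM) has no regret when it is uniform leave-one-out (LOO) stable, meaning that on \emph{every} dataset the removal of a point barely changes the loss on that point. Batch learnability requires much less: it suffices that the change be small on average over an i.i.d.\ dataset \citep{SSSS09,SSSS10}. Ross and Bagnell gave two examples against using such averaged notions online. In the first, a RERM that is stable on average has linear regret. In the second, the class of thresholds has an empirical risk minimizer (ERM) that is stable on average, although it is not online learnable. They suggested that a stronger notion is needed.

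In both examples the stability rate is of order $1/\sqrt m$. We show that this rate is the exact boundary. If a class is not online learnable, then no regularizer achieves on-average stability at a rate better than $c/\sqrt m$, for an absolute constant $c>0$. If it is online learnable, then some regularizer achieves $o(1/\sqrt m)$. Hence, as a criterion for online learnability in binary classification, the strongest LOO notion can be replaced by the weakest, provided that the rate is below this boundary. On-average stability is the expected gap between test and training error, up to a telescoping term. The result therefore also says that regularization can make this gap $o(1/\sqrt m)$ under all distributions only when the class is online learnable.

Our main result is quantitative. Let $L_s$ be the largest depth of a shattered tree with $s$ points at each node, so that $L_1$ is the Littlestone dimension. Among RERMs whose regularizers have total range $\Lambda$, the best stability rate at sample size $m$ is, up to universal constant factors and an additive $O(1/m)$,
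\begin{equation}\label{eqPsi}
\psi(m,\Lambda)=\sup_{s\ge1}\ \min\left\{1,\ \sqrt{\frac sm},\ \frac{sL_s}{\Lambda}\right\}.
\end{equation}
This holds for each individual class and for all $0<\Lambda\le m/32$. As regularization grows from $\Lambda\approx0$ to $\Lambda\gg\sqrt m$, the leading term moves from $\sqrt{\VC(\cH)/m}$ to $\sqrt{\op(\cH)/m}$, where $\op(\cH)$ is the largest $s$ with $L_s=\infty$.

Several other links between stability and online learning are known. \citet{SJT12} relate regret to the movement of an online algorithm along adversarial sequences. \citet{SST11} and \citet{GSJ24} construct regularizers with near-optimal regret for symmetric linear problems. In the i.i.d.\ setting, finite Littlestone dimension is equivalent to private learnability and to related conditions \citep{ALMM19,BLM20,MSS23}, and \citet{LM20} show that PAC-Bayes bounds cannot explain the learnability of thresholds. These i.i.d.\ results apply to arbitrary algorithms, but they constrain the whole distribution of the output, and their lower bounds pass through Ramsey theory. Ours apply to regularized algorithms, constrain only an expected loss, and are tight in their dependence on the class. The numbers $L_s$ are the op-ranks of \citet{GH15}, for which \citet{CF22} proved a Sauer--Shelah lemma. \citet{BHMST23} use infinite trees of the same shape to characterize learning curves in the realizable case. We know of no earlier connection between these trees and stability rates.

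We start by reviewing the stability notions and the trees. We then state the main results and prove the lower bound. The following two sections bound Rademacher averages with few rounds of adaptivity and turn that bound into a RERM. Finally we give examples that delimit the results, and list some open questions.

\section{Stability and Shattering in the Batch Setting}

For a distribution $\cD$ and a dataset $S=(z_1,\dots,z_m)$, write $F(h)=\E_{z\sim\cD}f(h,z)$ and $F_S(h)=\frac1m\sum_if(h,z_i)$. An algorithm $\A$ is \emph{universally consistent} if $\E F(\A(S))-\inf_hF(h)\le\epsilon_{\rm cons}(m)$ for all $\cD$ and $m$, where $\epsilon_{\rm cons}$ decreases to $0$. It is an \emph{always asymptotic ERM (always AERM)} if $F_S(\A(S))-\min_hF_S(h)$ tends to $0$ uniformly over datasets as $m\to\infty$. It is \emph{symmetric} if it ignores the order of $S$.

\begin{definition}
An algorithm $\A$ is \textbf{regularized} if there are distributions $\{P_\theta\}_{\theta\in\Theta}$ over $\cH$ and data-independent functions $R_m:\Theta\to\mathbb R$ such that, on each dataset $S$ of size $m$, it outputs $P_\theta$ for some $\theta$ minimizing
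\[
R_m(\theta)+\sum_{i=1}^mf(P_\theta,z_i).
\]
\end{definition}

A \emph{schedule} is a positive non-increasing sequence $\rho_0,\rho_1,\dots$ that tends to $0$. We write $\Lambda_m=\sum_{i=0}^m\rho_i$. Note that $\Lambda_m/m$ is non-increasing and tends to $0$.

\begin{definition}
\citep{RB11} A regularized algorithm is a \textbf{Randomized RERM} with schedule $\rho$ if:
\begin{enumerate}
\item $R_m=\sum_{i=0}^mr_i$, where $\sup_{\theta,\theta'}|r_i(\theta)-r_i(\theta')|\le\rho_i$;
\item for each $h\in\cH$ and $\eta>0$, some $\theta$ has $f(P_\theta,z)\le f(h,z)+\eta$ for all $z$.
\end{enumerate}
\end{definition}

Ross and Bagnell ask only that $\rho_i\to0$. This gives the same algorithms, since any such sequence is dominated by a schedule. Deterministic RERMs are a special case, and an ERM is a Randomized RERM with every schedule.

\subsection{Leave-One-Out Stability}

Let $S^{\backslash i}$ be $S$ without $z_i$, and put $D_i(S)=f(\A(S^{\backslash i}),z_i)-f(\A(S),z_i)$. A \emph{rate} is a non-increasing sequence.

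\begin{definition}
\citep{SSSS09} An algorithm is stable at rate $\epsilon$ in one of the following senses if the corresponding inequality holds for all $m\ge1$:
\begin{enumerate}
\item \textbf{uniform-LOO}: $|D_i(S)|\le\epsilon(m)$ for all $S$ of size $m$ and all $i$;
\item \textbf{all-i-LOO}: $\E_{S\sim\cD^m}|D_i(S)|\le\epsilon(m)$ for all $\cD$ and all $i$;
\item \textbf{on-average-LOO}: $\left|\frac1m\sum_i\E_{S\sim\cD^m}D_i(S)\right|\le\epsilon(m)$ for all $\cD$.
\end{enumerate}
\end{definition}

Each notion implies the next. The last two are the strongest and the weakest of the distributional LOO notions reviewed by \citet{RB11}, taken here in their universal form. We prove lower bounds for the weakest and upper bounds for the strongest.

\subsection{Shattered Trees}

\begin{definition}
\citep{GH15,CF22} An \textbf{$s$-tree} of depth $n$ assigns a tuple $(x_{t,1},\dots,x_{t,s})\in\cX^s$ to each $t\le n$ and each history $\xi_1,\dots,\xi_{t-1}\in\{-1,1\}^s$. A nonempty class $\cV$ \textbf{shatters} the tree if for each $\xi_1,\dots,\xi_n$ some $h\in\cV$ has $h(x_{t,j})=\xi_{t,j}$ for all $t,j$ along that path. Let $L_s(\cV)\in\{0,1,\dots,\infty\}$ be the supremum of the depths of shattered $s$-trees, and let $L_s=L_s(\cH)$. The \textbf{op-dimension} $\op(\cH)$ is the supremum of those $s$ with $L_s=\infty$, or $0$ if there are none.
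\end{definition}

We have $L_1=\Ldim(\cH)$, and $L_s\ge1$ exactly when $s\le\VC(\cH)$. For $s'\le s$, a node with $s$ points can be cut into $\lfloor s/s'\rfloor$ consecutive levels with $s'$ points, after fixing the labels of any leftover points. Thus $L_{s'}\ge\lfloor s/s'\rfloor L_s$, and
\begin{equation}\label{eqSplit}
sL_s\le2s'L_{s'}\qquad\text{for } s'\le s.
\end{equation}
It follows that $\op(\cH)\le\VC(\cH)$, that the two are infinite together, and that $\op(\cH)=0$ if and only if $\Ldim(\cH)<\infty$. The last condition has a well known meaning.

\begin{theorem}\label{thmKnown}
\citep{BPS09,HLM21} A binary classification problem is online learnable if and only if $\Ldim(\cH)<\infty$.
\end{theorem}

The second reference covers learners that must play distributions over $\cH$, as ours do.

\section{Optimal Stability Rates for Regularized Algorithms}

We can now state our main results. The function $\psi$ is defined in \eqref{eqPsi} and is non-increasing in both arguments. The letters $C,C_0,C_1$ denote universal constants.

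\begin{theorem}\label{thmLower}
If a Randomized RERM with schedule $\rho$ is on-average-LOO stable at rate $\epsilon$, then for every $m$ with $\Lambda_m\le m/32$,
\[
\epsilon(m)\ \ge\ 2^{-15}\,\psi(m,\Lambda_m)-\frac1m.
\]
\end{theorem}

\begin{theorem}\label{thmUpper}
For every schedule $\rho$ such that $m\rho_m$ is non-decreasing, there is a symmetric Randomized RERM with schedule $\rho$ that is all-i-LOO stable at rate
\[
\epsilon(m)=C\left[\psi(m,m\rho_m)+\frac1m\right].
\]
\end{theorem}

For the usual schedules $\rho_m=(m+1)^{-a}$ with $0<a<1$, the quantities $\Lambda_m$ and $m\rho_m$ have the same order, so one algorithm is optimal at all large sample sizes. For a given $m$ and budget $\Lambda$, take $\rho_i=\Lambda/(m+1)$ for $i\le m$ and $\rho_i=\rho_m\sqrt{m/i}$ afterwards. Then $\Lambda_m=\Lambda$ and $m\rho_m\ge\Lambda/2$, so the bounds match with universal constants. Moreover $\psi(m,\Lambda)\ge\min\{1/\sqrt m,1/\Lambda\}$, so the terms $1/m$ can be absorbed once $m$ and $m/\Lambda$ exceed an absolute constant.

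The asymptotic rate depends on a single number. Here the lower bound needs no restriction on the range of the regularizer. It covers, for instance, relative entropy to any data-independent prior at any sequence of temperatures, as long as the algorithm learns.

\begin{theorem}\label{thmOp}
Let $\A$ be a Randomized RERM, or any universally consistent regularized algorithm. If $\A$ is on-average-LOO stable at rate $\epsilon$, then
\[
\liminf_{m\to\infty}\sqrt m\,\epsilon(m)\ \ge\ 2^{-9}\sqrt{\op(\cH)}.
\]
Conversely, some Randomized RERM is all-i-LOO stable at a rate with $\limsup_m\sqrt m\,\epsilon(m)\le C\sqrt{\op(\cH)}$.
\end{theorem}

Together with Theorem \ref{thmKnown}, this gives the threshold described in the introduction.

\begin{corollary}\label{corGap}
For a binary classification problem, the following are equivalent:
\begin{enumerate}
\item It is online learnable.
\item Some Randomized RERM is all-i-LOO stable at rate $o(1/\sqrt m)$.
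\item Some Randomized RERM is on-average-LOO stable at a rate with $\liminf_m\sqrt m\,\epsilon(m)<2^{-9}$.
\end{enumerate}
\end{corollary}

The corollary concerns the learnability of the problem. It does not assert that the given RERM has no regret. A single sample size already yields information: if $\Lambda_m\le m/32$ and $\epsilon(m)+1/m<2^{-15}/\sqrt m$, then the term $s=1$ in Theorem \ref{thmLower} gives $\Ldim(\cH)\le2^{15}\Lambda_m(\epsilon(m)+1/m)$.

\subsection{Detailed Analysis}

We prove the lower bounds here. The optimal value of the regularized objective defines a convex function of the data, and stability implies that sampling noise barely raises its expectation. Any vector of small norm is the mean of some distribution, so this inequality can be applied again at the point reached by the previous noise. In this way i.i.d.\ inequalities combine into an adaptive walk down a shattered tree, along which the function must grow.

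Let $e_x$ be the unit vectors of $\ell_1(\cX)$, and identify $z=(x,y)$ with $ye_x$. Put
\[
v_S=\sum_iz_i,\qquad \mu=\E_{z\sim\cD}z,\qquad p_\theta(x)=\E_{h\sim P_\theta}h(x),\qquad \sigma(v)=\sup_{h\in\cH}\ip hv.
\]
Then $f(P_\theta,z)=\frac12(1-\ip{p_\theta}z)$. From now on, $\xi$ denotes independent uniform signs.

\begin{lemma}\label{lemConvex}
Let $\A$ be regularized and on-average-LOO stable at rate $\epsilon$. Fix $m\ge1$ and put $\gamma=2\epsilon(m)+2/m$. There is a convex, $1$-Lipschitz function $\varphi$ on $\ell_1(\cX)$ such that
\begin{equation}\label{eqJensen}
\E_{S\sim\cD^{2m}}\,\varphi\left(\frac{v_S}{2m}\right)\le\varphi(\mu)+\gamma\qquad\text{for all }\cD.
\end{equation}
In addition,
\begin{equation}\label{eqGrowth}
\varphi(2u)-\varphi(u)\ge\sigma(u)-\alpha\qquad\text{whenever }\|u\|_1\le1/2,
\end{equation}
with $\alpha=2\Lambda_m/m$ if $\A$ is a Randomized RERM, and with $\alpha=2\epsilon_{\rm cons}(m)+\gamma$ if $\A$ is universally consistent.
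\end{lemma}

\begin{proof}
Define
\[
\varphi_k(u)=\sup_\theta\left[\ip{p_\theta}u-\frac2kR_k(\theta)\right],\qquad \varphi=\frac1m\sum_{k=m}^{2m-1}\varphi_k.
\]
For $|S|=k$, the output of $\A$ attains the supremum at $u=v_S/k$. Hence $\varphi_k$ is finite, convex and $1$-Lipschitz, and the mean prediction $p_S$ of $\A(S)$ is a subgradient of $\varphi_k$ at $v_S/k$.

Fix $\cD$. For $S\sim\cD^k$, let $a_k=\E F(\A(S))$, $b_k=\E F_S(\A(S))$ and
\[
g_k=\E\ip{p_S}{v_S/k-\mu}=2(a_k-b_k).
\]
Since $z_i$ is independent of $S^{\backslash i}$, stability says that $|a_{k-1}-b_k|\le\epsilon(k)$. The differences $a_k-a_{k-1}$ telescope to at most $1$, so $\frac1m\sum_{k=m}^{2m-1}g_k\le\gamma$.

The subgradient inequality gives $\E\varphi_k(v_S/k)\le\varphi_k(\mu)+g_k$. The mean of $2m$ points is the average of the means of their $k$-element subsamples. By convexity, the same inequality therefore holds with the mean of $2m$ points on the left. Averaging over $k$ proves \eqref{eqJensen}.

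For a Randomized RERM we have $\sup_\theta\ip{p_\theta}u=\sigma(u)$. So $\varphi_k-\sigma$ takes its values in an interval of length $2\Lambda_k/k\le2\Lambda_m/m$. As $\sigma(2u)=2\sigma(u)$, this proves \eqref{eqGrowth}.

For a consistent algorithm, choose $\cD$ with mean $u$: give mass $|u(x)|$ to each $(x,\operatorname{sign}u(x))$, and split the remaining mass equally between the two labels of one point. Then
\[
\varphi_k(2u)\ge\E\varphi_k(v_S/k)+\E\ip{p_S}{2u-v_S/k}\ge\varphi_k(u)+\E\ip{p_S}u-g_k.
\]
Consistency gives $\E\ip{p_S}u\ge\sigma(u)-2\epsilon_{\rm cons}(m)$. Average over $k$.
\end{proof}

Next we convert \eqref{eqJensen} into a bound for random steps of any size on any $s$ points.

\begin{lemma}\label{lemStep}
Let $\varphi$ be convex and Lipschitz and satisfy \eqref{eqJensen}. Let $1\le s\le m$, let $x_1,\dots,x_s$ be distinct, and let $a>0$ and $\|u\|_1+2sa\le1/2$. Then
\[
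\E\,\varphi\Big(u+a\sum_{j=1}^s\xi_je_{x_j}\Big)\le\varphi(u)+\left\lceil8a\sqrt{sm}\right\rceil^2\gamma.
\]
\end{lemma}

\begin{proof}
Write $J_v(b_1,\dots,b_s)=\E\varphi(v+\sum_jb_j\xi_je_{x_j})$. This function is convex and even in each $b_j$, and hence non-decreasing in each $|b_j|$. Let $b_*=1/(4\sqrt{sm})$. We first show that
\begin{equation}\label{eqSmall}
J_v(b_1,\dots,b_s)\le\varphi(v)+\gamma\qquad\text{if }\|v\|_1\le1/2\text{ and all }|b_j|\le b_*.
\end{equation}

Consider a distribution with two types of draws. A \emph{signal} draw equals $(x,\operatorname{sign}v(x))$, which occurs with probability $|v(x)|$ for each $x$. With the remaining probability we make a \emph{noise} draw, which is a uniform $x_j$ with a uniform label. The mean of this distribution is $v$.

In a sample of size $2m$, let $T_j$ be the sum of the labels of the noise draws at $x_j$. Then $\nu=\E T_j^2\ge m/s\ge1$ and $\E T_j^4\le\nu+3\nu^2\le4\nu^2$. By H\"older's inequality,
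\[
\E|T_j|\ge\frac{(\E T_j^2)^{3/2}}{(\E T_j^4)^{1/2}}\ge\frac12\sqrt{m/s}=2mb_*.
\]
Let $\xi_j$ be the sign of $T_j$, decided by a fair coin if $T_j=0$. Flipping all noise labels at $x_j$ preserves the law of the sample. So $\xi$ is uniform, and it is independent of the signal draws and the $|T_j|$ taken together. Hence
\[
\E\left[\frac{v_S}{2m}\,\Big|\,\xi\right]=v+\sum_j\frac{\E|T_j|}{2m}\,\xi_je_{x_j}.
\]
Jensen's inequality, \eqref{eqJensen} and the monotonicity of $J_v$ give \eqref{eqSmall}.

Now let $K=\lceil2a/b_*\rceil=\lceil8a\sqrt{sm}\rceil$ and $b=2a/K\le b_*$. Run $s$ independent simple random walks $w_1,\dots,w_s$ from $0$ for $K^2$ steps, freezing each one when it reaches $\pm K$. The point $u+b\sum_jw_je_{x_j}$ always has norm at most $\|u\|_1+2sa\le1/2$. By \eqref{eqSmall}, the expected value of $\varphi$ at its final position is at most $\varphi(u)+K^2\gamma$.

At the end, $\E w_j^2$ equals the expected number of moves made by $w_j$. It is therefore at least $K^2$ times the probability that $w_j$ is not frozen. It is also at least $K^2$ times the probability that $w_j$ is frozen. Thus $\E w_j^2\ge K^2/2$, and $\E|w_j|\ge K/2$ because $|w_j|\le K$. The walks are independent and symmetric, so by Jensen's inequality the final expected value of $\varphi$ is at least $J_u(b\E|w_1|,\dots,b\E|w_s|)\ge J_u(a,\dots,a)$.
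\end{proof}

We now take one such step at each level of a shattered tree.

\begin{lemma}\label{lemTree}
Let $\varphi$ be convex and Lipschitz and satisfy \eqref{eqJensen} and \eqref{eqGrowth} with $0<\alpha\le1/16$. Then for all $1\le s\le m$,
\[
\gamma\ge\min\left\{2^{-8}\sqrt{\frac sm},\ 2^{-12}\frac{sL_s}{\alpha m}\right\}.
\]
\end{lemma}

\begin{proof}
We may assume $L_s\ge1$. Set
\[
\beta=\max\left\{\alpha,\tfrac1{32}\sqrt{s/m}\right\}\le\tfrac1{16},\qquad \ell=32\beta\sqrt{m/s}\ge1,\qquad L=\min\{L_s,\lfloor\ell\rfloor\},\qquad a=\frac{4\beta}{sL}.
\]
Follow a uniformly random path in a shattered $s$-tree of depth $L$, and let $u_t=a\sum_{i\le t}\sum_j\xi_{i,j}e_{x_{i,j}}$. For $t<L$ we have $\|u_t\|_1+2sa\le2asL=8\beta\le1/2$. Also $8a\sqrt{sm}=\ell/L\ge1$. Applying Lemma \ref{lemStep} conditionally at each level gives
\[
\E\varphi(u_L)-\varphi(0)\le L(2\ell/L)^2\gamma=4\ell^2\gamma/L.
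\]
Since the tree is shattered, $\sigma(u_L)=asL=4\beta$ on every path. Apply \eqref{eqGrowth} at $u_L/2$, and then Jensen's inequality with $\E u_L=0$:
\[
\E\varphi(u_L)\ge\E\varphi(u_L/2)+2\beta-\alpha\ge\varphi(0)+\beta.
\]
Therefore
\[
\gamma\ge\frac{\beta L}{4\ell^2}=\frac{L}{128\,\ell}\sqrt{\frac sm}.
\]
If $L=\lfloor\ell\rfloor$, then $L\ge\ell/2$ and we obtain the first term of the minimum. Otherwise $L=L_s$ and $\ell>1$. Then $\beta=\alpha$, and we obtain the second term.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmLower}]
Lemmas \ref{lemConvex} and \ref{lemTree} with $\alpha=2\Lambda_m/m$ give $\gamma\ge2^{-13}\min\{\sqrt{s/m},sL_s/\Lambda_m\}$ for all $s\le m$. By \eqref{eqSplit}, each term of \eqref{eqPsi} with $s>m$ is at most twice the term with $s=m$. Hence $2\epsilon(m)+2/m\ge2^{-14}\psi(m,\Lambda_m)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmOp}]
For the lower bound we may assume $\epsilon(m)\to0$. In both cases of Lemma \ref{lemConvex} we then have $\alpha\le1/16$ for large $m$. For each integer $1\le s\le\op(\cH)$ we have $L_s=\infty$, so Lemma \ref{lemTree} gives $\epsilon(m)\ge2^{-9}\sqrt{s/m}-1/m$ for all large $m$.

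For the converse, suppose $r=\op(\cH)$ is finite. By \eqref{eqSplit},
\[
\psi(m,\Lambda)\le\sqrt{r/m}+2(r+1)L_{r+1}/\Lambda,
\]
and $L_{r+1}<\infty$. Apply Theorem \ref{thmUpper}, proved below, with $\rho_m=(m+1)^{-1/4}$.
\end{proof}

\section{Rademacher Averages with Few Rounds of Adaptivity}

The lower bound accumulates sampling noise over several adaptive rounds. To match it, we need to know how much noise can be accumulated in this way. Define
\[
W(n,M)=\sup\ \E\,\sigma\Big(\sum_{t=1}^n\sum_{j=1}^M\xi_{t,j}e_{x_{t,j}}\Big),
\]
where the supremum is over all $M$-trees of depth $n$, shattered or not.

\begin{theorem}\label{thmRad}
For all $n,M,s\ge1$,
\[
W(n,M)\le C_0\sqrt{nM\,\big[n(s-1)+sL_s\big]}.
\]
\end{theorem}

The case $n=1$, $s=\VC(\cH)+1$ is the classical bound $O(\sqrt{M\VC(\cH)})$. The case $M=s=1$ is the bound $O(\sqrt{n\Ldim(\cH)})$ of \citet{ABDMNY21}. Like them, we chain over random subsamples. We measure each link of the chain by information, in the spirit of \citet{AAV18}, and we bound prediction error by information gain, as in \citet{HKS94}. The combinatorial input is that the labelings which barely reduce $L_s$ form a class of small VC dimension. This is a graded form of the pattern avoidance argument of \citet{BHMHY21}. Below, $\Ent$ is Shannon entropy in nats.

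\begin{lemma}\label{lemEntropy}
Let $L_s(\cV)<\infty$ and fix $x_1,\dots,x_k$. For a labeling $g\in\{-1,1\}^k$ realized by $\cV$, let $\cV_g$ consist of the hypotheses in $\cV$ that realize it, and put $\Delta(g)=L_s(\cV)-L_s(\cV_g)$. For every random labeling $g$ realized by $\cV$ and every $0<\tau\le1/2$,
\[
\Ent(g)\le\big(2s\,\E\Delta(g)+s-1\big)\ln(1/\tau)+3\tau k.
\]
\end{lemma}

\begin{proof}
The case $k=0$ is trivial, so let $k\ge1$. For $j\ge0$ let $\mathcal F_j=\{g:\Delta(g)\le j\}$. Suppose that $\mathcal F_j$ shatters $s(j+1)$ coordinates. Use the corresponding points for the first $j+1$ levels of an $s$-tree. Each path through these levels extends to some $g\in\mathcal F_j$, and below it we attach a tree of depth $\max\{L_s(\cV)-j,0\}$ shattered by $\cV_g$. The result is shattered by $\cV$ and has depth greater than $L_s(\cV)$, which is impossible.

The Sauer--Shelah lemma now gives
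\[
|\mathcal F_j|\le\sum_{i\le sj+s-1}\binom ki\le\tau^{-(sj+s-1)}(1+\tau)^k.
\]
Consequently
\[
\sum_g\tau^{2s\Delta(g)}\le\sum_{j\ge0}\tau^{2sj}|\mathcal F_j|\le\frac{\tau^{-(s-1)}e^{\tau k}}{1-\tau}\le\tau^{-(s-1)}e^{3\tau k}.
\]
The entropy of $g$ is at most its cross-entropy with the distribution proportional to $\tau^{2s\Delta(g)}$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmRad}]
Put $N=nM$ and $d=n(s-1)+sL_s\ge1$. Since $W(n,M)\le N$, we may assume $d<N$. Fix a tree. For each path $\xi$ choose a maximizing hypothesis, and let $Y_{t,j}$ be its label on $x_{t,j}$. Thus $Y$ is a function of $\xi$, and we must bound $\E\ip\xi Y$.

Let $U_{t,j}$ be independent uniform variables on $[0,1]$, independent of $\xi$. For $0<q\le1$, reveal a fraction $q$ of the labels by setting $Z^q_{t,j}=Y_{t,j}I(U_{t,j}\le q)$. Define
\[
\cP^q_t=(U,\xi_{<t},Z^q_{<t}),\qquad \mathcal E(q)=\sum_{t=1}^n\Ent(Z^q_t\mid\cP^q_t),\qquad \widehat Y^q_t=\E[Y_t\mid\cP^q_t,Z^q_t].
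\]
We establish three facts for a fixed $q$, omitting it from superscripts.

\emph{The revealed labels have small entropy.} Let $\cV_t$ consist of the hypotheses consistent with the labels revealed in rounds $1,\dots,t$. It is nonempty. The variable $\cP_t$ determines $\cV_{t-1}$ and the points whose labels are revealed in round $t$. We apply Lemma \ref{lemEntropy} conditionally on $\cP_t$. The drops $L_s(\cV_{t-1})-L_s(\cV_t)$ sum to at most $L_s$, and the expected number of revealed labels is $qN$. Hence
\begin{equation}\label{eqA}
\mathcal E(q)\le2d\ln(1/\tau)+3\tau qN\qquad\text{for }0<\tau\le1/2.
\end{equation}

\emph{They predict the other labels.} Let $B_{t,j}$ be the information in $(\cP_t,Z_t)$ with the two coordinates $U_{t,j}$ and $Z_{t,j}$ removed. The pair $(Y_{t,j},B_{t,j})$ is independent of $U_{t,j}$. By the chain rule, and because conditioning reduces entropy,
\[
\Ent(Z_t\mid\cP_t)\ge\sum_j\Ent(Z_{t,j}\mid B_{t,j},U_{t,j})=q\sum_j\Ent(Y_{t,j}\mid B_{t,j}).
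\]
A sign that is positive with probability $\pi$ has variance $4\pi(1-\pi)$ and entropy at least $2\pi(1-\pi)$. Moreover, $\widehat Y_{t,j}$ conditions on at least as much as $B_{t,j}$. Therefore
\begin{equation}\label{eqB}
\E\|Y-\widehat Y\|_2^2\le\sum_{t,j}\E\operatorname{Var}(Y_{t,j}\mid B_{t,j})\le2\mathcal E(q)/q.
\end{equation}

\emph{They carry little information about the signs.} Put $I_t=M\ln2-\Ent(\xi_t\mid\cP_t,Z_t)$. This is the expected relative entropy of the conditional law of $\xi_t$ from the uniform law. Given $U$, the sequence $Z_1,\xi_1,\dots,Z_n,\xi_n$ has entropy $N\ln2$, so the chain rule gives $\sum_tI_t=\mathcal E(q)$.

Let $w_t\in\mathbb R^M$ be a bounded function of $(\cP_t,Z_t)$. The Donsker--Varadhan inequality and $\cosh x\le e^{x^2/2}$ give $\E\ip{\xi_t}{w_t}\le I_t/\lambda+\frac\lambda2\E\|w_t\|_2^2$ for every $\lambda>0$. Summing over $t$ and optimizing $\lambda$ yields
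\begin{equation}\label{eqC}
\E\ip\xi w\le\sqrt{2\,\mathcal E(q)\,\E\|w\|_2^2}.
\end{equation}

To combine these facts, let $q_i=\min\{1,2^id/N\}$ for $i=0,\dots,i_*$, where $i_*$ is the first index with $q_i=1$. Since $\widehat Y^1=Y$,
\[
Y=\widehat Y^{q_0}+\sum_{i=1}^{i_*}\big(\widehat Y^{q_i}-\widehat Y^{q_{i-1}}\big).
\]
Taking $\tau=2^{-i-1}$ in \eqref{eqA} gives $\mathcal E(q_i)\le3d(i+1)$. The information $(\cP^q_t,Z^q_t)$ increases with $q$. So, by orthogonality of conditional expectations and \eqref{eqB},
\[
\E\|\widehat Y^{q_i}-\widehat Y^{q_{i-1}}\|_2^2\le\E\|Y-\widehat Y^{q_{i-1}}\|_2^2\le12\,i\,2^{-i}N.
\]
Also $\|\widehat Y^{q_0}\|_2^2\le N$. Applying \eqref{eqC} to the $i$th term with $q=q_i$, we obtain
\[
\E\ip\xi Y\le\sqrt{dN}\Big(\sqrt6+\sum_{i\ge1}\sqrt{72\,i(i+1)2^{-i}}\Big).
\]
The series converges, which proves the theorem.
\end{proof}

We will use the theorem at the number of rounds where the noise exhausts the regularization budget. Such a number exists: $W(0,M)=0$, and repeating a point on which two hypotheses disagree shows that $W(n,M)\to\infty$ as $n\to\infty$.

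\begin{corollary}\label{corRounds}
Let $\Lambda>0$, and let $n$ be the least integer with $W(n,M)>\Lambda/8$. Then $W(n,M)\le C_1nM\,\psi(M,\Lambda)$.
\end{corollary}

\begin{proof}
Let $g=W(n,M)/(nM)\le1$ and $\psi=\psi(M,\Lambda)$. We may assume $\psi<1$. Let $s$ be the least integer with $\sqrt{s/M}>\psi$. Then $(s-1)/M\le\psi^2$, and the definition of $\psi$ forces $sL_s/\Lambda\le\psi$. Since $1/(nM)\le8g/\Lambda$, Theorem \ref{thmRad} gives
\[
g^2\le C_0^2\left[\frac{s-1}M+\frac{sL_s}{nM}\right]\le C_0^2(\psi^2+8g\psi).
\]
Hence $g\le(C_0+8C_0^2)\psi$.
\end{proof}

\section{Potentials and Randomized Algorithms}

We now construct the RERM of Theorem \ref{thmUpper}. As in \citet{SST11} and \citet{RSS12}, the regularizer is the conjugate of a supremum over martingales. Here each martingale step has the size of the noise in a whole sample. This lets the construction work for classes that are not online learnable.

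\subsection{A Potential for One Sample Size}

Let $\conv(\cH)$ be the set of finite convex combinations of hypotheses. By an \emph{integer vector} we mean an integer-valued, and hence finitely supported, element of $\ell_1(\cX)$.

\begin{definition}
A \textbf{$\Lambda$-potential} is a pair $(\Phi,p)$. Here $\Phi$ is a convex function on $\ell_1(\cX)$ with $\sigma\le\Phi\le\sigma+\Lambda$, and $p$ assigns to each integer vector $v$ a subgradient $p(v)\in\conv(\cH)$ of $\Phi$ at $v$.
\end{definition}

For i.i.d.\ points $z_1,z_2,\dots$, write $v_k=z_1+\dots+z_k$.

\begin{lemma}\label{lemPotential}
For every $M\ge2$ and $\Lambda>0$ there is a $\Lambda$-potential such that, for all $\cD$ and $2\le k\le M$,
\[
\E\ip{p(v_k)-p(v_{k-1})}{z_k}\le\frac6k+\frac{4C_1M}{k-1}\,\psi(M,\Lambda).
\]
\end{lemma}

\begin{proof}
Take $n$ from Corollary \ref{corRounds} and put $\kappa=4W(n,M)/n\le4C_1M\psi(M,\Lambda)$. Define
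\[
G_t(v)=\sup\ \E\,\sigma\Big(v+4\sum_{i=1}^t\sum_{j=1}^M\xi_{i,j}e_{x_{i,j}}\Big),\qquad G=\frac1n\sum_{t=0}^{n-1}G_t,
\]
where the supremum is over $M$-trees of depth $t$. These functions are convex and $1$-Lipschitz. Jensen's inequality and the subadditivity of $\sigma$ give $\sigma\le G_t\le\sigma+4W(t,M)$. By the choice of $n$, we get $\sigma\le G\le\sigma+\Lambda/2$.

Fix $x_1,\dots,x_M$ and let $w=4\sum_j\xi_je_{x_j}$. Placing these points at the root of a tree shows that $\E G_t(v+w)\le G_{t+1}(v)$. Averaging over $t$,
\begin{equation}\label{eqBellman}
\E G(v+w)\le G(v)+\frac{G_n(v)-G_0(v)}n\le G(v)+\kappa.
\end{equation}

\emph{The potential.} We average over the strength of the regularization, which will control the effect of changing the sample size by one. Put
\[
G(v;\lambda)=\lambda G(v/\lambda),\qquad \Phi(v)=\int_1^2G(v;\lambda)\,d\lambda.
\]
These functions are convex and $1$-Lipschitz in $v$, and $\sigma\le\Phi\le\sigma+\Lambda$. Convexity gives $G(v+w;\lambda)\le(\lambda-1)G(v/\lambda)+G(v/\lambda+w)$. So by \eqref{eqBellman}, and by Jensen's inequality when fewer than $M$ signs are used,
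\begin{equation}\label{eqNoise}
\E\,\Phi\Big(v+4\sum_{j=1}^k\xi_je_{x_j}\Big)\le\Phi(v)+\kappa\qquad\text{for all $v$, all $k\le M$ and all $x_1,\dots,x_k$}.
\end{equation}

\emph{Its subgradients.} Choose a tree for each $t<n$ and a hypothesis for each of its paths. Taking the supremum over these choices expresses $G(v;\lambda)$ as $\sup_{(p,c)\in\mathcal K}[\ip pv+\lambda c]$, for a set $\mathcal K$ that does not depend on $v$ or $\lambda$. Every $p$ in this representation lies in $\conv(\cH)$. The numbers $p(x)$ and $c$ are uniformly bounded integer multiples of $1/(n2^{nM})$.

For an integer vector $v$, the pairs $(\ip pv,c)$ therefore form a finite set. So the supremum is attained, and we can choose maximizers $(p^\lambda(v),c^\lambda(v))$ that are piecewise constant in $\lambda$, with finitely many pieces. Then $p(v)=\int_1^2p^\lambda(v)\,d\lambda$ lies in $\conv(\cH)$ and is a subgradient of $\Phi$ at $v$.

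Except at finitely many $\lambda$, we have $c^\lambda(v)=\partial_\lambda G(v;\lambda)$. Integration by parts gives
\[
Q(v):=\ip{p(v)}v=\int_1^2\big[G(v;\lambda)-\lambda\,\partial_\lambda G(v;\lambda)\big]d\lambda=2\Phi(v)-2G(v;2)+G(v;1).
\]
Thus $Q$ is $5$-Lipschitz on integer vectors. Also $|Q(v)|\le\|v\|_1$.

\emph{Stability.} Let $k\le M$ and $N_k=v_k-k\mu$, and let $z'_i$ be an independent sample. By symmetrization and \eqref{eqNoise},
\[
\E\Phi(k\mu+2N_k)\le\E\Phi\Big(k\mu+2\sum_{i\le k}\xi_i(z_i-z'_i)\Big)\le\E\Phi\Big(k\mu+4\sum_{i\le k}\xi_iz_i\Big)\le\Phi(k\mu)+\kappa.
\]
Since $\E\Phi(v_k)\ge\Phi(k\mu)$, the subgradient inequality gives
\[
\E\ip{p(v_k)}{N_k}\le\E\Phi(v_k+N_k)-\E\Phi(v_k)\le\kappa.
\]
We use this with $k-1$ in place of $k$. As $z_k$ is independent of $v_{k-1}$,
\[
\E\ip{p(v_{k-1})}{z_k}=\E\ip{p(v_{k-1})}\mu\ge\frac{\E Q(v_{k-1})-\kappa}{k-1}.
\]
By exchangeability, $\E\ip{p(v_k)}{z_k}=\E Q(v_k)/k$. The lemma follows from
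\[
\frac{Q(v_k)}k-\frac{Q(v_{k-1})}{k-1}=\frac{Q(v_k)-Q(v_{k-1})}k-\frac{Q(v_{k-1})}{k(k-1)}\le\frac6k.\qedhere
\]
\end{proof}

\subsection{A RERM for All Sample Sizes}

It remains to interpolate between these potentials slowly enough to respect the schedule.

\begin{proof}[Proof of Theorem \ref{thmUpper}]
For $j\ge0$, let $(\Phi^{(j)},p^{(j)})$ be the potential of Lemma \ref{lemPotential} with sample size $M_j=2^{j+1}$ and budget $\Gamma_j=M_j\rho_{M_j}/4$. For $2^j\le m\le2^{j+1}$, put $\omega=m2^{-j}-1$ and
\[
(\Phi_m,p_m)=(1-\omega)\,(\Phi^{(j)},p^{(j)})+\omega\,(\Phi^{(j+1)},p^{(j+1)}).
\]
The definitions agree at the endpoints. Put $(\Phi_0,p_0)=(\Phi_1,p_1)$. Then $p_m(v)\in\conv(\cH)$ is a subgradient of $\Phi_m$ at $v$. For $2^j<m\le2^{j+1}$,
\begin{equation}\label{eqSlow}
\sup_v|\Phi_m(v)-\Phi_{m-1}(v)|\le2^{-j}\max\{\Gamma_j,\Gamma_{j+1}\}\le\rho_m.
\end{equation}

Let $\Theta$ be the set of finitely supported distributions over $\cH$, and define
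\[
R_m(\theta)=\frac12\sup_v\big[\ip{p_\theta}v-\Phi_m(v)\big].
\]
Since $\ip{p_\theta}v\le\sigma(v)\le\Phi_m(v)$, we have $-\Phi_m(0)/2\le R_m\le0$. So $r_0=R_0$ has range at most $\Gamma_0/2\le\rho_0$. For $m\ge1$ put $r_m=R_m-R_{m-1}$. Then $r_1=0$, and \eqref{eqSlow} gives $|r_m|\le\rho_m/2$ for $m\ge2$.

On a dataset $S$ of size $m$, let $\A$ output a distribution in $\Theta$ with mean $p_m(v_S)$, chosen as a function of $(m,v_S)$. For every $\theta$,
\[
R_m(\theta)+\sum_{i=1}^mf(P_\theta,z_i)=\frac m2+R_m(\theta)-\frac12\ip{p_\theta}{v_S}\ge\frac m2-\frac12\Phi_m(v_S).
\]
Equality holds when $p_\theta$ is a subgradient of $\Phi_m$ at $v_S$. Hence $\A$ is a symmetric Randomized RERM with schedule $\rho$.

The stability bound is trivial for $m=1$, so let $2^j<m\le2^{j+1}$. By symmetry it suffices to remove $z_m$. Monotonicity of subgradients gives $\ip{p_m(v_m)-p_m(v_{m-1})}{z_m}\ge0$. Also $\|p_m(v)-p_{m-1}(v)\|_\infty\le2\cdot2^{-j}\le4/m$. Therefore
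\[
2|D_m(S)|=\big|\ip{p_m(v_m)-p_{m-1}(v_{m-1})}{z_m}\big|\le\ip{p_m(v_m)-p_m(v_{m-1})}{z_m}+\frac4m.
\]
The map $p_m$ is a mixture of two maps from Lemma \ref{lemPotential}, each with $m\le M\le4m$ and budget $M\rho_M/4\ge m\rho_m/4$. For both, $M/(m-1)\le8$ and $\psi(M,M\rho_M/4)\le4\psi(m,m\rho_m)$. Taking expectations gives
\[
\E|D_m(S)|\le64C_1\,\psi(m,m\rho_m)+\frac5m.\qedhere
\]
\end{proof}

\section{Are Regularization and Binary Labels Necessary?}

We first check that the op-dimension is not determined by the VC dimension, even among classes that are not online learnable.

\begin{example}
For all integers $1\le r\le d$, there is a class of VC dimension $d$ and infinite Littlestone dimension with the following property. For large $m$, every ERM has on-average-LOO stability rate $\Omega(\sqrt{d/m})$, while the best rate of a Randomized RERM is $\Theta(\sqrt{r/m})$.
\end{example}

\begin{proof}
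Let $\cX$ consist of $r$ disjoint copies of $\mathbb Q$ and $d-r$ further points. A hypothesis is a threshold on each copy and is arbitrary on the further points. A shattered set contains at most one point of each copy, so $\VC(\cH)=d$. Running a binary search in every copy at once shows that $L_r=\infty$.

Each node of a shattered $(r+1)$-tree contains one of the further points, and no point repeats along a path. Hence $L_{r+1}\le d-r$ and $\op(\cH)=r$. Theorem \ref{thmOp} gives the claim for RERMs. For an ERM, apply Theorem \ref{thmLower} with a schedule so small that $\Lambda_m\le1/32$, and use $L_d\ge1$.
\end{proof}

For halfspaces in $\mathbb Q^d$ there is no such gain. On the positive coordinate axes they realize $d$ independent thresholds, so $\op(\cH)\ge d$, while $\VC(\cH)=d+1$.

The next example shows that the lower bounds are specific to regularization.

\begin{example}
There is a binary classification problem that is not online learnable but has a randomized always AERM that is uniform-LOO stable at rate $O(m^{-3/4})$.
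\end{example}

\begin{proof}
Take thresholds on $\mathbb Q$, and use the subsampling idea of \citet{SSSS10}. Keep each point independently with probability $q_m=m^{-3/4}$ and run a fixed symmetric ERM on the points kept. For $m\ge2$, the subsamples of $S$ and $S^{\backslash i}$ can be coupled so that they differ with probability at most $q_m+(m-1)(q_{m-1}-q_m)=O(m^{-3/4})$. This proves stability.

Thresholds label $S$ in at most $m+1$ ways. By Bernstein's inequality and a union bound, the total loss on the subsample, divided by $mq_m$, approximates $F_S$ uniformly over $\cH$ with expected error $O(\sqrt{\log m}/m^{1/8})$. So the algorithm is an always AERM.
\end{proof}

Finally, Corollary \ref{corGap} does not extend to the general learning setting. Our proof uses the fact that the two labels of a point have opposite effects on the loss, so that noise can be added without moving the mean.

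\begin{example}
There is a problem in the general learning setting that is not online learnable but has an ERM that is all-i-LOO stable at rate $1/m$.
\end{example}

\begin{proof}
Let hypotheses and data points be positive integers, with $f(h,z)=I(z>h)$. Outputting the largest point of $S$ gives empirical risk $0$. Removing $z_i$ changes the loss on $z_i$ only if $z_i$ is the unique largest point, which has probability at most $1/m$. Online, for any distribution over hypotheses the adversary can choose $z$ so large that the expected loss is at least $1/2$. The largest point of the sequence has loss $0$ in hindsight.
\end{proof}

\section{Conclusions and Open Questions}

We have determined how stable a regularized empirical risk minimizer can be under i.i.d.\ sampling, for every binary class. The answer shows how far the stability condition of \citet{RB11} can be weakened in this setting. On-average-LOO stability certifies online learnability at any rate $o(1/\sqrt m)$, and thresholds show that $O(1/\sqrt m)$ is not enough. For classes that are not online learnable, the best coefficient of $1/\sqrt m$ is the square root of the op-dimension, up to universal constants.

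Several questions remain. Our optimal algorithm is randomized, and we do not know the best rate for a deterministic RERM that must output a member of $\cH$. Its regularizer is defined by a supremum over trees, and we make no claim that it can be computed efficiently. It would also be interesting to find a scale-sensitive version of \eqref{eqPsi} for regression with the absolute loss.

\end{document}
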